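\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.15in]{geometry}

\title{The power and limits of convex relaxations\\ for submodular maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\BlackBox}{\hfill\rule{1.5ex}{1.5ex}\medskip}
\newcommand{\Proof}{\noindent\textbf{Proof} }

\begin{document}
\maketitle

\begin{abstract}
Submodular minimization has an exact and tractable convex relaxation, the Lov\'asz extension. We ask whether maximization has even an approximate one, and show that every tractable relaxation loses a polynomial factor. Consider maximizing a non-decreasing submodular function on $n$ elements over sets of size at most $k\leqslant n^{1/12}$, with some elements excluded. Every relaxation that can be evaluated with $n^{O(\ell)}$ value queries has integrality gap $\Omega(k/(\ell\log n))$ on these problems. This is tight up to the logarithm for every $\ell$. In particular, no polynomial-time relaxation is much better than the sum of the singleton values, although the greedy algorithm is within a constant factor. We make no assumption on the form of the relaxation or on how it depends on the function. We also construct a hierarchy of convex relaxations whose gap is $O((n/\ell)^{0.128})$ on the whole hypercube, and show that no hierarchy of the same cost has a gap below $\Omega((n/(\ell\log n))^{1/12})$. The first level runs in polynomial time and improves on the factor $O(\sqrt n\log n)$ of ellipsoidal approximation.
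\end{abstract}

\section{Introduction}
\label{sec:intro}

A submodular function $F$ on $V=\{1,\dots,n\}$ can be minimized by minimizing a single convex function on $[0,1]^n$~\cite{lovasz}. Algorithms for maximization are of a different kind. They are greedy~\cite{nwf}, use local search~\cite{fmv}, or work with the multilinear extension~\cite{ccpv}, which is not concave. Their guarantees are by now well understood; see~\cite{threshold} for a recent characterization of the optimal ratio under down-closed constraints.

Sesh Kumar and Bach~\cite{kb} proposed to look for a \emph{generic convex relaxation} of submodular maximization. This is a concave upper bound, defined for every submodular function, to which constraints and linear terms can be added afterwards. They had in mind better solutions, bounds for branch-and-bound, and structured prediction. They built a hierarchy of such bounds from graphical models of increasing treewidth, and raised the question of how tightness trades off against complexity. We study this question for all relaxations at once.

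The tightest concave upper bound is the concave closure $F^+$. It is NP-hard to evaluate, although for non-decreasing functions the multilinear extension estimates it within a constant factor~\cite{ccpv}; see also~\cite{survey,ib}. Tractable \emph{concave} functions within a constant factor of $F^+$ are known for coverage functions~\cite{as} and sums of matroid rank functions~\cite{ccpv,dry}. For general non-decreasing functions, the best guarantee that we know of is $O(\sqrt n\log n)$, from the approximation of $F$ by the square root of a modular function~\cite{ghim}. A relaxation that is written down once, after polynomially many queries, must lose $\Omega(\sqrt{n/\log n})$~\cite{ghim,sf}. One that has a description of polynomial length must lose $\tilde\Omega(n^{1/3})$~\cite{bh}. These lower bounds do not apply to a relaxation which, like the Lov\'asz extension, makes new queries at each point.

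The closest earlier result is due to Dughmi and Vondr\'ak~\cite{dv}. They proved a polynomial lower bound for truthful-in-expectation mechanisms, and hence for the convex rounding schemes of~\cite{dry}. Their argument amplifies a constant gap along a chain of nested random sets, an idea that we reuse. It relies on a range of distributions, or a menu, that is shared by different functions. A general relaxation has no such structure. For example, the bounds of~\cite{kb} can decrease when $F$ increases. We therefore have to link consecutive functions in the chain by indistinguishability alone, in both directions.

Our contributions are as follows.
\begin{itemize}
\item[--] In Section~\ref{sec:bounds}, we show that an explicit average of reparameterized multilinear extensions is concave for every non-decreasing submodular function.
\item[--] In Section~\ref{sec:var}, we use it to build a hierarchy of relaxations. Level $\ell$ takes time $n^{\ell+O(1)}$ and has gap $O_\varepsilon((n/\ell)^{\alpha+\varepsilon})$, where $\alpha=1/(5+2\sqrt2)<0.128$. Under a cardinality constraint $k\geqslant\ell$, its gap is also $O(k/\ell)$.
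\item[--] In Section~\ref{sec:lower}, we prove our main result: with $Q$ queries, the gap under a cardinality constraint is $\Omega(\min\{k/\log(nQ),(n/k)^{1/11}\})$. Thus a relaxation with constant gap needs $2^{\Omega(n)}$ queries. The proof uses only that the bound does not increase when elements are excluded.
\item[--] In Section~\ref{sec:ext}, we extend the lower bound to the convex surrogates used in structured prediction.
\end{itemize}
The dependence on $k$ and $\ell$ is thereby determined up to one logarithm when $k\leqslant n^{1/12}$. We do not determine the exact exponent of $n$, which lies between $1/12$ and $\alpha$.

\medskip\noindent
{\bf Notations.} Throughout, $F:2^V\to\rb$ is non-decreasing and submodular, $F(\varnothing)=0$, and $n\geqslant2$. Lower bounds for this class hold for every larger class. A query returns one value $F(A)$. We write $F(i|A)=F(A\cup\{i\})-F(A)$ and $|x|=\sum_ix_i$, and logarithms are natural. For $x\in[0,1]^n$, the random set $R_x$ contains each $i$ independently with probability $x_i$. The multilinear extension is $f(x)=\E F(R_x)$. It satisfies $\partial_if\geqslant0$, $\partial_i\partial_jf\leqslant0$, and $f(\theta x)\geqslant\theta f(x)$ for $\theta\in[0,1]$. The concave closure $F^+(x)\geqslant f(x)$ is the maximum of $\E F(R)$ over all random sets $R$ with marginals $x$.

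\section{Relaxations and bounding schemes}
\label{sec:model}

{\bf Convex relaxations.} A \emph{convex relaxation} assigns to each $F$ a concave function $g_F$ on $[0,1]^n$ with $g_F(1_A)\geqslant F(A)$ for all $A\subseteq V$. Then $g_F\geqslant F^+$. The \emph{gap} is the smallest $\rho$ such that $g_F\leqslant\rho F^+$ for all $F$.

The relaxation has \emph{cost} $Q$ if a randomized algorithm, given $x$ and $\delta\in(0,1)$, makes at most $Q\delta^{-O(1)}$ queries and returns $g_F(x)$ within a factor $1\pm\delta$ with probability at least $2/3$. Constants below may depend on the exponent of $\delta$. Auxiliary variables are allowed, since maximizing over them preserves concavity. Our lower bounds place no limit on computation.

As an example, the bounds of~\cite{kb} at treewidth $\ell$ read only sets of size at most $\ell+1$. They cannot distinguish $|A|$ from $\min\{|A|,\ell+1\}$, so their gap is at least $n/(\ell+1)$.

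\medskip\noindent
{\bf Bounding schemes.} Fix an integer $1\leqslant k\leqslant n$, and for $B\subseteq V$ let
$$\OPT_F(B)=\max\{F(A):A\subseteq B,\ |A|\leqslant k\}.$$
This is the subproblem met in branch-and-bound once the elements outside $B$ are excluded. A \emph{bounding scheme} is a family of numbers $U_F(B)$ such that
$$U_F(B)\geqslant\OPT_F(B),\qquad\text{and}\qquad U_F(B')\leqslant U_F(B)\ \text{ whenever } B'\subseteq B.$$
Its gap is the smallest $\rho$ such that $U_F(B)\leqslant\rho\,\OPT_F(B)$ for all $F$ and $B$. It has cost $Q\geqslant1$ if a randomized algorithm, given $B$, makes at most $Q$ queries and returns $U_F(B)$ within a factor $1\pm1/n$ with probability at least $2/3$.

The optimal value of any relaxation, convex or not, is a bounding scheme, provided that excluding an element only adds constraints. The bound given by the greedy algorithm need not be one, because it can increase when an element is excluded.

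\begin{proposition}[From relaxations to schemes]
\label{prop:red}
Let $g$ be a convex relaxation of cost $Q$, with $g_F(x)\leqslant\rho F^+(x)$ whenever $|x|\leqslant k$. Then $U_F(B)=\sup\{g_F(x):0\leqslant x\leqslant1_B,\ |x|\leqslant k\}$ is a bounding scheme of cost $Qn^{O(1)}$ and gap at most $2\rho$.
\end{proposition}
All proofs that are not in the main text are in the appendix.

\section{Bounds on submodular functions}
\label{sec:bounds}

Our relaxation combines two bounds. An affine one handles the small coordinates of $x$, and a nonlinear one handles the large coordinates.

\subsection{Affine bounds}

For all sets $A$ and $Z$, we have $F(A)\leqslant F(Z)+\sum_{i\in A}F(i|Z)$~\cite{nwf}. The next proposition shows that a small set $Z$ is enough to control all the large marginal values. Its proof adapts the Poisson clock argument of~\cite{ccpv}.

\begin{proposition}[Small conditioning sets]
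\label{prop:small}
Let $x\in[0,1]^n$, let $\ell\geqslant1$ be an integer, and let $\lambda=2f(x)/\ell$. There is a set $Z$ with $|Z|<\ell$ and
$$F(Z)+\sum_{i:\,F(i|Z)>\lambda}x_iF(i|Z)\leqslant2f(x).$$
\end{proposition}
\Proof Denote the sum by $h(Z)$. Give each $i$ an independent Poisson clock of rate $x_i$. Start from $Z_0=\varnothing$, and when clock $i$ rings, add $i$ if its current marginal value exceeds $\lambda$. Clock $i$ rings before time $1$ with probability at most $x_i$, so $\E F(Z_t)\leqslant f(x)$ for $t\leqslant1$. Since $\frac{d}{dt}\E F(Z_t)=\E h(Z_t)$, we get
$$\int_0^1\E\big[F(Z_t)+h(Z_t)\big]\,dt\leqslant2f(x).$$
Hence some reachable set $Z$ satisfies the inequality. If it is not empty, then $\lambda|Z|<F(Z)\leqslant\lambda\ell$, so $|Z|<\ell$. \BlackBox

\subsection{Concave bounds}

Dughmi, Roughgarden and Yan~\cite{dry} showed that $f(1-e^{-x_1},\dots,1-e^{-x_n})$ is concave for sums of matroid rank functions, but not in general. We instead average over a family of reparameterizations, indexed by a scale $t$ that is common to all coordinates. Positive curvature of $f$ at one scale forces its gradient to drop at that scale, and the total drop can be controlled by integration by parts.

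Fix $\kappa\in(0,1/4]$ and $\eta\in(0,1]$, and let
\begin{equation}
\label{eq:par}
\gamma=(1+\kappa)(4-2\sqrt2)-1,\qquad t_0=2^{-1/\kappa}\eta,\qquad\beta=2^{-1-1/\kappa}\,t_0^\gamma .
\end{equation}
Note that $\gamma<1/2$, and that $\gamma\to3-2\sqrt2$ as $\kappa\to0$. Let $Y(t,u)=(t^{-\kappa}+u^{-\kappa})^{-1/\kappa}$, a smooth minimum of $t$ and $u$, and let $Y(t,x)$ be the vector with entries $Y(t,x_i)$. For $x\in[\eta,1]^n$, define
\begin{equation}
\label{eq:H}
H(x)=\frac12\int_0^1f\big(\theta\,Y(t_0,x)\big)\,d\theta+\frac12\int_{t_0}^\infty f\big(Y(t,x)\big)\,\gamma t_0^\gamma\,t^{-1-\gamma}\,dt .
\end{equation}
Both integrals are with respect to probability measures. Thus $H(x)=\E F(R)$ for a random set $R$ that is easy to sample and whose law does not depend on $F$.

\begin{proposition}[Concavity]
\label{prop:conc}
The function $H$ is concave on $[\eta,1]^n$, and $\beta f\leqslant H\leqslant f$ on this set.
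\end{proposition}

\section{Variational submodular function maximization}
\label{sec:var}

Fix an integer $1\leqslant\ell\leqslant n$ and $\kappa\in(0,1/4]$, with $\gamma$ as in Eq.~(\ref{eq:par}). Let
$$r=(n/\ell)^{\gamma/(1+2\gamma)},\qquad s=r\ell/n,\qquad\eta=rs=(n/\ell)^{-1/(1+2\gamma)}.$$
Then $s\leqslant\eta\leqslant1$ and $\eta^{-\gamma}=r$, so that $1/\beta=O_\kappa(r)$. For $T\subseteq V$, let $H_T$ be the function in Eq.~(\ref{eq:H}) built from $A\mapsto F(A\cap T)$. For $x\in[0,1]^n$, let $\bar x_i=\eta+(1-\eta)x_i$.

Call a pair $(Z,L)$ \emph{admissible} if $|Z|<\ell$ and $L=\{i:F(i|Z)\leqslant\lambda\}$ for some $\lambda\in\rb$. There are $O(n^\ell)$ such pairs, and $L=\varnothing$ is allowed. For each of them, let $W=Z\cup R_{s1_L}$. Our relaxation is
\begin{equation}
\label{eq:g}
g_F(x)=\min_{(Z,L)}\ \min_{T\subseteq V}\ \Big\{\frac1\beta H_T(\bar x)+\E F(W)+\sum_{i\notin T}x_i\,\E F(i|W)\Big\}.
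\end{equation}
As in~\cite{kb}, we minimize over a family of valid bounds. Here the inner problem is a submodular minimization.

\begin{proposition}[Upper bound]
\label{prop:upper}
Eq.~(\ref{eq:g}) defines a convex relaxation. For every $\varepsilon>0$, there are $\kappa$ and $C_\varepsilon$ such that, with $\alpha=1/(5+2\sqrt2)$, for all $F$ and $x$,
$$F^+(x)\leqslant g_F(x)\leqslant\min\Big\{2+\frac{2|x|}\ell,\ C_\varepsilon\Big(\frac n\ell\Big)^{\alpha+\varepsilon}\Big\}\,f(x).$$
\end{proposition}
\Proof By Prop.~\ref{prop:conc}, $g_F$ is a minimum of concave functions. At $x=1_A$, the first term in the braces is at least $F(A\cap T)$, because $\bar x\geqslant1_A$. The other two add up to at least $F(A\setminus T)$. Hence $g_F(1_A)\geqslant F(A)$.

Now fix $x$, and take $\lambda$ and $Z$ from Prop.~\ref{prop:small}. The choice $L=T=\varnothing$ gives $g_F(x)\leqslant2f(x)+\lambda|x|$, which is the first bound.

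For the second, take $L=\{i:F(i|Z)\leqslant\lambda\}$ and $T=\{i:x_i>\eta\}$. On $T$ we have $\bar x_i\leqslant2x_i$, so $H_T(\bar x)\leqslant2f(x)$. Since $\E F(W)\leqslant F(Z)+sn\lambda$, Prop.~\ref{prop:small} gives
$$\E F(W)+\sum_{i\notin L}x_i\,\E F(i|W)\leqslant(2+2r)f(x).$$
It remains to treat $L\setminus T$. Let $y_i=x_i/r$ on this set, and $y_i=0$ elsewhere. Then $y\leqslant s1_L$, so we may couple $R_y$ and $W$ with $R_y\subseteq W$. By submodularity and telescoping,
$$\sum_{i\in L\setminus T}x_i\,\E F(i|W)\leqslant r\sum_iy_i\,\E F\big(i\,\big|\,R_y\cap\{1,\dots,i-1\}\big)=rf(y)\leqslant rf(x).$$
Altogether, $g_F(x)\leqslant(2/\beta+2+3r)f(x)=O_\kappa(r)f(x)$. Finally, $\gamma/(1+2\gamma)\to\alpha$ as $\kappa\to0$. \BlackBox

\noindent{\bf Rounding.} The comparison is with the multilinear extension. Over a matroid polytope, pipage rounding~\cite{as,ccpv} turns $x$ into an independent set of expected value at least $f(x)$. The same factors therefore bound the integrality gap under every matroid constraint.

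\subsection{Evaluation algorithm}

We replace the expectations in Eq.~(\ref{eq:g}) by sample averages, enumerate the admissible pairs, and minimize over $T$ exactly.

\begin{proposition}[Complexity]
\label{prop:eval}
For fixed $\kappa$, this algorithm returns $g_F(x)$ within a factor $1\pm\delta$ with probability at least $2/3$, using $O(n^{\ell+O(1)}\delta^{-2})$ queries and arithmetic operations.
\end{proposition}
The queries depend on $x$. This is why the relaxation can pass below the barriers $n^{1/2}$ and $n^{1/3}$ recalled in Section~\ref{sec:intro}.

\section{Lower bounds for all relaxations}
\label{sec:lower}

We construct nested random sets $B_0\supseteq\dots\supseteq B_J$ and functions $F_0,\dots,F_J$, where $F_j$ depends only on $B_j$. The optimum of $F_0$ on $B_0$ is small, and that of $F_J$ on $B_J$ is large. Between $F_j$ and $F_{j+1}$ we place a function $\widehat F_j$. It looks like $F_j$ to an algorithm that is given $B_j$, and like $F_{j+1}$ to an algorithm that is given $B_{j+1}$. Monotonicity of the single map $U_{\widehat F_j}$ then passes the large value from $j+1$ back to $j$.

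\subsection{Gaining a constant factor}

Let $\mu=\sqrt5/2$. For $a,b\geqslant0$, define $\Psi(0,0)=0$ and otherwise
$$\Psi(a,b)=\begin{cases}
\sqrt{a+b}&\text{if } a\leqslant b/2,\\[.1cm]
(2a+5b)/\sqrt{24\,b}&\text{if } b/2\leqslant a\leqslant5b/6,\\[.1cm]
\sqrt5\,(18a+5b)/(36\sqrt a)&\text{if } a\geqslant5b/6.
\end{cases}$$
As in symmetry gap constructions~\cite{fmv}, this function depends only on $a+b$ unless the share of $a$ is unusually large.

\begin{proposition}[Submodularity]
\label{prop:psi}
For disjoint sets $B$ and $D$, the function $T\mapsto\Psi(|T\cap B|,|T\cap D|)$ is non-decreasing and submodular. Moreover, $\Psi(a,b)\geqslant\sqrt{a+b}$ and $\Psi(a,0)=\mu\sqrt a$.
\end{proposition}

\subsection{Hiding in both directions}

Given $n$, $k$ and $Q$, let $\tau=45000\log(12nQ)$. Let $J$ be the largest integer such that
\begin{equation}
\label{eq:G}
G:=\mu^J\leqslant\min\Big\{\frac k\tau,\ \Big(\frac n{2000\,k}\Big)^{1/11}\Big\}.
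\end{equation}
We assume that $J\geqslant1$, since otherwise the lower bounds below are trivial. Then $n\geqslant2000$ and $J\leqslant\log n$. For $0\leqslant j\leqslant J$, let
$$M=\tau G,\qquad\phi_j=\tau(2-j/J),\qquad\sigma_j=\mu^j\tau/\sqrt k .$$
The set $B_0$ contains each element independently with probability $q=G^{-1.05}/1000$. The set $B_{j+1}$ keeps each element of $B_j$ independently with probability $0.33$. Let $D_j=B_j\setminus B_{j+1}$, and define
\begin{equation}
\label{eq:Fj}
F_j(S)=\min\Big\{M,\ |S|,\ |S\setminus B_j|+\phi_j+\sigma_j\sqrt{|S\cap B_j|}\Big\}.
\end{equation}
Without the square root, these are the functions with a hidden set used in~\cite{ghim,sf}. For $j<J$ and $T\subseteq B_j$, let
$$\psi_j(T)=\phi_{j+1}1_{T\neq\varnothing}+\frac\tau J\,1_{T\cap D_j\neq\varnothing}+\sigma_j\Psi\big(|T\cap B_{j+1}|,|T\cap D_j|\big),$$
and define
\begin{equation}
\label{eq:hat}
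\widehat F_j(S)=\min\Big\{M,\ \min_{T\subseteq S\cap B_j}\big[\psi_j(T)+|S\setminus T|\big]\Big\}.
\end{equation}
The middle term of $\psi_j$ is a fee for using $D_j$. It makes the elements of $D_j$ look like those outside $B_j$, unless a query contains many of them.

The function $\psi_j$ is non-decreasing and submodular by Prop.~\ref{prop:psi}. Convolution with the cardinality function, addition of the modular function $|S\setminus B_j|$, and truncation at $M$ all preserve these two properties~\cite{lovasz}. So $\widehat F_j$ has them. The function $F_j$ has them as well, being the truncation of $|S\setminus B_j|$ plus a non-decreasing concave function of $|S\cap B_j|$. Both vanish on $\varnothing$.

\begin{proposition}[Indistinguishability]
\label{prop:hide}
For every $j<J$ and every fixed $S\subseteq V$,

(a) $\Pr\big[\widehat F_j(S)\neq F_j(S)\ \big|\ B_j\big]\leqslant1/(12nQ)$,

(b) $\Pr\big[\widehat F_j(S)\neq F_{j+1}(S)\ \big|\ B_{j+1}\big]\leqslant1/(12nQ)$.
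\end{proposition}
\Proof (a) Let $t=|S\cap B_j|$. If $t\leqslant\tau$, both values equal $\min\{M,|S|\}$, because $\phi_j\geqslant\phi_{j+1}\geqslant\tau$. Suppose that $t>\tau$. By Hoeffding's inequality, $|S\cap B_{j+1}|\leqslant t/3$ except with probability $e^{-2t/300^2}\leqslant1/(12nQ)$. On this event,
$$\psi_j(S\cap B_j)=\phi_j+\sigma_j\sqrt t=:v.$$
Let $T\subseteq S\cap B_j$ have size $m\geqslant1$. The last term of $\psi_j(T)$ is at least $\sigma_j\sqrt m\geqslant(m/t)\sigma_j\sqrt t$. If $T$ meets $D_j$, the first two terms add up to $\phi_j$. If not, then $m\leqslant t/3$, and the first term is $\phi_{j+1}\geqslant\phi_j/2\geqslant(m/t)\phi_j$. In both cases $\psi_j(T)\geqslant(m/t)v$, so
$$\psi_j(T)+t-m\geqslant(m/t)v+(1-m/t)t\geqslant\min\{v,t\}.$$
The inner minimum in Eq.~(\ref{eq:hat}) is thus attained at $T=\varnothing$ or at $T=S\cap B_j$. This gives $\widehat F_j(S)=F_j(S)$.

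(b) Given $B_{j+1}$, the other elements belong to $D_j$ independently, each with probability at most $q$. Fix $S'\subseteq S\setminus B_{j+1}$ of size $\min\{|S\setminus B_{j+1}|,\lceil M+\tau\rceil\}\leqslant3M$. By the Chernoff bound,
$$\Pr\big[|S'\cap D_j|>\tau/J\big]\leqslant\Big(\frac{3eMq}{\tau/J}\Big)^{\tau/J}=\Big(\frac{3eJ\mu^{-J/20}}{1000}\Big)^{\tau/J}\leqslant e^{-\tau/400}\leqslant\frac1{12nQ}.$$
Here we used $\mu^{-1/20}\leqslant e^{-0.0055}$ and $3eJe^{-0.003J}\leqslant1000$. Assume now that $|S'\cap D_j|\leqslant\tau/J$.

If $S'\neq S\setminus B_{j+1}$, then $|S\setminus B_j|\geqslant M$, and both values equal $M$. Otherwise $|S\cap D_j|\leqslant\tau/J$. If $T$ meets $D_j$, replacing it by $T\setminus D_j$ lowers $\psi_j(T)$ by at least $\tau/J$ and raises $|S\setminus T|$ by at most $\tau/J$. So we may restrict Eq.~(\ref{eq:hat}) to $T\subseteq S\cap B_{j+1}$. There $\psi_j(T)=\phi_{j+1}1_{T\neq\varnothing}+\sigma_{j+1}\sqrt{|T|}$, which is concave in $|T|$. The minimum is attained at $T=\varnothing$ or at $T=S\cap B_{j+1}$, and this gives $\widehat F_j(S)=F_{j+1}(S)$. \BlackBox

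\subsection{Amplification}

We can now prove the main result of the paper.

\begin{proposition}[Lower bound]
\label{prop:lower}
There is an absolute constant $c>0$ such that every bounding scheme of cost $Q$ has gap at least
$$c\,\min\Big\{\frac k{\log(nQ)},\ \Big(\frac nk\Big)^{1/11}\Big\}.$$
Consequently, every convex relaxation of cost $Q$ has gap $\Omega\big((n/\log(nQ))^{1/12}\big)$.
\end{proposition}
\Proof Run the evaluation algorithm on input $B_j$ with the oracles $F_j$ and $\widehat F_j$, using the same random bits. The queries of the first run are determined by $B_j$ and these bits. By Prop.~\ref{prop:hide}(a), the two runs differ with probability at most $1/(12n)$. By Markov's inequality, except with probability $1/(4n)$ over the sets, they differ with probability less than $1/3$ over the bits. Each run is accurate with probability at least $2/3$. So for some choice of the bits, both runs are accurate and return the same number. With $\theta=(1-1/n)/(1+1/n)$, this implies
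$$U_{F_j}(B_j)\geqslant\theta\,U_{\widehat F_j}(B_j).$$
The same argument applies on input $B_{j+1}$ to the oracles $F_{j+1}$ and $\widehat F_j$, by Prop.~\ref{prop:hide}(b). Hence, except with probability $J/(2n)\leqslant1/2$, we have for all $j<J$
\begin{equation}
\label{eq:chain}
U_{F_j}(B_j)\geqslant\theta\,U_{\widehat F_j}(B_j)\geqslant\theta\,U_{\widehat F_j}(B_{j+1})\geqslant\theta^2\,U_{F_{j+1}}(B_{j+1}).
\end{equation}

Since $0.33\geqslant\mu^{-9.95}$, Eq.~(\ref{eq:G}) gives $\E|B_J|\geqslant nG^{-11}/1000\geqslant2k$. So $|B_J|\geqslant k$ except with probability $e^{-k/4}<1/2$. Fix sets for which this and Eq.~(\ref{eq:chain}) both hold.

Because $k\geqslant M$ and $\sigma_J\sqrt k=M$, we have $\OPT_{F_J}(B_J)=M$. Therefore
$$U_{F_0}(B_0)\geqslant\theta^{2J}M\geqslant(1-4J/n)M\geqslant M/2.$$
On the other hand, $\OPT_{F_0}(B_0)\leqslant\phi_0+\sigma_0\sqrt k=3\tau$. The gap is at least $G/6$, and $G$ is within a factor $\mu$ of the right-hand side of Eq.~(\ref{eq:G}).

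For the second claim, we may assume that $\log(nQ)\leqslant n$. It then suffices to apply Prop.~\ref{prop:red} with $k=\lceil n^{1/12}\log(nQ)^{11/12}\rceil$. \BlackBox

When $\ell\leqslant k\leqslant n^{1/12}$, the first term of the minimum is the smaller one. By Props.~\ref{prop:red}, \ref{prop:upper}, \ref{prop:eval} and~\ref{prop:lower}, the best gap at cost $n^{O(\ell)}$ is then between $\Omega(k/(\ell\log n))$ and $O(k/\ell)$. At polynomial cost, the linear bound $\sum_ix_iF(\{i\})$, whose gap is at most $k$, is already optimal up to a factor $O(\log n)$.

Note also that $F_0(V)\leqslant M$. On the hard instance, the scheme improves on the trivial bound $F_0(V)$ by at most a fraction $4\log(n)/n$.

\section{Extensions}
\label{sec:ext}

{\bf Structured prediction.} Large-margin training~\cite{tsoch} uses the convex function $p\mapsto\max_A\{F(A)-p^\top1_A\}$. One may try to replace it directly by a tractable convex upper bound, without passing through the hypercube. The same obstruction applies.

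\begin{proposition}[Convex surrogates]
\label{prop:sur}
Let $\rho\geqslant1$. Suppose that each $F$ is assigned a convex function $h_F$ on $\rb^n$ such that
$$\max_{A\subseteq V}\{F(A)-p^\top1_A\}\leqslant h_F(p)\leqslant\max_{A\subseteq V}\{\rho F(A)-p^\top1_A\}.$$
If $h_F(p)$ can be evaluated within a factor $1\pm1/n$, with probability $2/3$, using $Q$ queries, then $\rho=\Omega\big((n/\log(nQ))^{1/12}\big)$.
\end{proposition}

\noindent{\bf Coarse evaluation.} High precision is not the source of the difficulty. Suppose that a bounding scheme can only be evaluated within a factor $1\pm0.01$. Then Eq.~(\ref{eq:chain}) holds with $\theta=0.99/1.01$, and the gap is still at least $(\mu\theta^2)^J/3\geqslant G^{0.6}/3$.

\section{Conclusion}

In the value oracle model, submodular maximization has no counterpart of the Lov\'asz extension, even up to a subpolynomial factor. At cost $n^{O(\ell)}$, the best gap is $k/\ell$ up to a logarithm for small cardinalities $k$. On the whole hypercube it lies between $(n/(\ell\log n))^{1/12}$ and $(n/\ell)^{0.128}$, up to constants. Constant-factor bounds must therefore use more structure than submodularity, or be rebuilt for each subproblem and give up monotonicity.

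Two questions remain open: the exact exponent of $n$, and the best gap for non-negative functions that are not monotone. Our lower bounds apply to that class, but our relaxation does not.

\appendix

\section{Proof of Proposition~\ref{prop:red}}

The two properties of a bounding scheme are immediate. Splitting $A\subseteq B$ into sets of size at most $k$ gives $F(A)\leqslant(1+|A|/k)\OPT_F(B)$. Hence $F^+\leqslant2\,\OPT_F(B)$ on $P=\{x:0\leqslant x\leqslant1_B,\ |x|\leqslant k\}$, which bounds the gap.

The bound on the cost is a standard smoothing argument (see, e.g.,~\cite{fkm}). Write $g=g_F\geqslant0$ and $U=U_F(B)$. By taking medians, we may assume that all evaluations are accurate. The point $1_B/n$ lies in $P$. For every $x\in P$, it equals $\frac1nx+(1-\frac1n)x'$ with $x'\in[0,1]^n$. So $U/n\leqslant g(1_B/n)\leqslant U$, and one evaluation gives $U$ up to a factor $O(n)$.

Let $\xi=1/(4n)$, let $y$ be uniform on $[\frac1{2n},\frac1n]^B\subseteq P$, and let $\tilde g(x)=\E\,g((1-\xi)x+\xi y)$. This function is concave, and $(1-\xi)g\leqslant\tilde g\leqslant U$ on $P$. The arguments of $g$ lie in the relative interior of $[0,1]^B$, where $g$ is locally Lipschitz. Integrating in $y_i$ gives, for $i\in B$,
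$$\partial_i\tilde g(x)=\frac{2n(1-\xi)}\xi\ \E\Big[\,g\big((1-\xi)x+\xi y\big)\Big|_{y_i=1/(2n)}^{y_i=1/n}\,\Big].$$
The partial derivatives are thus bounded by $8n^2U$. For any constant $C$, they can be estimated within $U/n^C$ with high probability, from $n^{O(1)}$ evaluations at precision $n^{-O(1)}$.

The set $P$ has diameter at most $\sqrt n$. After $N$ steps of projected gradient ascent with these estimates, the average iterate has error at most $U(n^{O(1)}/\sqrt N+n^{1-C})$. With $C=6$ and $N=n^{O(1)}$, we obtain $x$ with $(1-2\xi)U\leqslant\tilde g(x)\leqslant U$. We return an estimate of $\tilde g(x)$ within $\xi U$.

\section{Proof of Proposition~\ref{prop:conc}}

Since $Y(t,u)\leqslant u$, we have $H\leqslant f$. For $t\geqslant1$, we have $Y(t,u)\geqslant2^{-1/\kappa}u$, and these values of $t$ have total weight $t_0^\gamma/2$ in Eq.~(\ref{eq:H}). Hence $H\geqslant\beta f$.

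To prove concavity, fix $x$ and a direction $v$. Consider a smooth function $y(t,u)$ with $\dot y>0$, where a dot denotes $\partial_t$ and a prime denotes $\partial_u$. Write $y_i=y(t,x_i)$, $z_i=v_iy_i'$ and $d_i(t)=\partial_if(y_1,\dots,y_n)\geqslant0$. We have $\partial_i\partial_jf\leqslant0$ and $-2z_iz_j\leqslant z_i^2\dot y_j/\dot y_i+z_j^2\dot y_i/\dot y_j$. Therefore
$$\sum_{i,j}\partial_i\partial_jf\,z_iz_j\leqslant-\sum_i\frac{z_i^2}{\dot y_i}\sum_j\partial_i\partial_jf\,\dot y_j=-\sum_i\frac{z_i^2}{\dot y_i}\,\dot d_i .$$
So the second derivative of $x\mapsto f(y(t,x))$ in the direction $v$ is at most
\begin{equation}
\label{eq:hess}
\sum_i\frac{v_i^2}{x_i^2}\Big[-\frac{(x_iy_i')^2}{\dot y_i}\,\dot d_i+x_i^2y_i''\,d_i\Big].
\end{equation}
We apply this to both integrands in Eq.~(\ref{eq:H}). Their first two derivatives in $x$ are uniformly bounded on $[\eta,1]^n$, so we may differentiate under the integrals. Fix $i$, let $u=x_i$, and let $I_1$ and $I_2$ be the integrals of the bracket in Eq.~(\ref{eq:hess}) with respect to the two probability measures. It suffices to show that $I_1+I_2\leqslant0$.

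With $w=u^{-\kappa}/(t^{-\kappa}+u^{-\kappa})\in(0,1)$, direct differentiation gives
$$uY'=wY,\qquad t\dot Y=(1-w)Y,\qquad u^2Y''=-(1+\kappa)w(1-w)Y,\qquad t\dot w=\kappa w(1-w).$$
Let $w_0$ and $Y_0$ be the values at $t_0$, and let $d^*=\partial_if(Y(t_0,x))$. Since $t_0^{-\kappa}=2\eta^{-\kappa}\geqslant2u^{-\kappa}$, we have $w_0\leqslant1/3$.

In the first integral, $y=\theta Y(t_0,u)$, and $\theta$ plays the role of $t$. Integrating by parts,
\begin{align*}
I_1&=Y_0\int_0^1\big[-\theta^2w_0^2\,\dot d_i-(1+\kappa)w_0(1-w_0)\,\theta d_i\big]\,d\theta\\
&=-Y_0w_0^2d^*+Y_0w_0\big[2w_0-(1+\kappa)(1-w_0)\big]\int_0^1\theta d_i\,d\theta\ \leqslant\ -Y_0w_0^2d^*.
\end{align*}

In the second integral, let $K(t)=t^{-\gamma}Yw^2/(1-w)>0$. We integrate by parts on $[t_0,t_1]$, drop the non-positive boundary term at $t_1$, and let $t_1\to\infty$. This gives
\begin{align*}
\frac{I_2}{\gamma t_0^\gamma}&=\int_{t_0}^\infty\Big[-K\dot d_i-(1+\kappa)\frac{(1-w)^2}w\,\frac{Kd_i}t\Big]dt\\
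&\leqslant K(t_0)d^*+\int_{t_0}^\infty\Big[\frac{t\dot K}K-(1+\kappa)\frac{(1-w)^2}w\Big]\frac{Kd_i}t\,dt .
\end{align*}
We have $t\dot K/K=-\gamma+(1-w)+\kappa(2-w)$. So the last bracket equals
$$(1+\kappa)\Big(4-2w-\frac1w\Big)-(1+\gamma)\leqslant(1+\kappa)(4-2\sqrt2)-(1+\gamma)=0.$$
Hence $I_2\leqslant\gamma Y_0w_0^2d^*/(1-w_0)\leqslant Y_0w_0^2d^*$, and $I_1+I_2\leqslant0$.

\section{Proof of Proposition~\ref{prop:eval}}

We have $H_T(\bar x)=\E F(R\cap T)$, where the law of $R$ does not depend on $T$. The variable $F(R\cap T)$ lies in $[0,F(T)]$, and its mean is at least $\beta\eta F(T)$ by Prop.~\ref{prop:conc}. By the Chernoff bound and a union bound, $O(n/(\beta\eta\delta^2))$ samples of $R$ estimate all $2^n$ values $H_T(\bar x)$ within a factor $1\pm\delta$, with probability at least $5/6$.

Fix an admissible pair, and let $\lambda=\max_{i\in L}F(i|Z)$, with $\lambda=0$ if $L=\varnothing$. Then
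$$F(Z)\leqslant F(W)\leqslant F(Z)+n\lambda,\qquad F(i|Z)-n\lambda\leqslant F(i|W)\leqslant F(i|Z),$$
and $\E F(W)\geqslant s\lambda\geqslant\lambda/n$. By Hoeffding's inequality, $n^{O(1)}\delta^{-2}$ samples per pair estimate each of the $n+1$ coefficients within $\delta\,\E F(W)/(n+1)$. This holds for all pairs simultaneously with probability at least $5/6$.

On these two events, every expression in the braces of Eq.~(\ref{eq:g}) is estimated within a factor $1\pm\delta$, and so is their minimum. The estimated expression is an average of functions $T\mapsto F(R\cap T)/\beta$ plus a modular function and a constant. It is therefore submodular in $T$, and can be minimized with $n^{O(1)}$ evaluations and operations~\cite{schrijver}.

\section{Proof of Proposition~\ref{prop:psi}}

Each of the three expressions is homogeneous of degree $1/2$. On the ray $b=2a$, the first two both give $\Psi=\sqrt{3a}$ and $\Psi_a=1/\sqrt{12a}$. On the ray $5b=6a$, the last two both give $\Psi=\frac23\sqrt{5a}$ and $\Psi_a=\frac16\sqrt{5/a}$. By Euler's identity, the values of $\Psi_b$ agree as well. So $\Psi$ is continuous on the closed quadrant and continuously differentiable in its interior.

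In the first region, the first derivatives are positive and the second derivatives are negative. In the second region, where $6a\leqslant5b$, we have up to a common positive factor
$$\Psi_a=\frac2{b^{1/2}},\quad\Psi_b=\frac{5b-2a}{2b^{3/2}},\quad\Psi_{aa}=0,\quad\Psi_{ab}=-\frac1{b^{3/2}},\quad\Psi_{bb}=\frac{6a-5b}{4b^{5/2}}.$$
In the third region, where $5b\leqslant6a$, we have up to a common positive factor
$$\Psi_a=\frac{18a-5b}{2a^{3/2}},\quad\Psi_b=\frac5{a^{1/2}},\quad\Psi_{aa}=\frac{3(5b-6a)}{4a^{5/2}},\quad\Psi_{ab}=-\frac5{2a^{3/2}},\quad\Psi_{bb}=0.$$
Both first derivatives are therefore positive and non-increasing in each variable. By continuity, the unit increments of $\Psi$ are non-negative and non-increasing in each variable on the closed quadrant. This proves the first claim.

The inequality $\Psi^2\geqslant a+b$ is equivalent to $(2a-b)^2\geqslant0$ in the second region. In the third, it is equivalent to $(18a-11b)^2+4b^2\geqslant0$. The value at $b=0$ is read from the third expression.

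\section{Proof of Proposition~\ref{prop:sur}}

Use the construction of Section~\ref{sec:lower} with $k=\lceil n^{1/12}\log(nQ)^{11/12}\rceil$. The function $h_F$ is convex and bounded above along every ray with a non-negative direction, so it is non-increasing. Let $p_B$ equal $M/(2k)\leqslant1$ on $B$, and $\rho$ outside $B$. Then $U_F(B)=h_F(p_B)$ is non-negative, is non-decreasing in $B$, and can be evaluated with $Q$ queries. The derivation of Eq.~(\ref{eq:chain}) used nothing else.

A subset of $B_J$ of size $k$ shows that $U_{F_J}(B_J)\geqslant M/2$. Hence $U_{F_0}(B_0)\geqslant M/4$. By Eq.~(\ref{eq:Fj}),
$$U_{F_0}(B_0)\leqslant2\rho\tau+\max_{t\geqslant0}\Big\{\rho\tau\sqrt{t/k}-\frac{Mt}{2k}\Big\}=M\Big(\frac{2\rho}G+\frac{\rho^2}{2G^2}\Big).$$
It follows that $\rho\geqslant G/9=\Omega\big((n/\log(nQ))^{1/12}\big)$.

\end{document}
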